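\documentclass[a4paper,10pt]{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Re{\mathbb{R}}
\def\C{\mathcal{C}}
\def\N{\mathcal{N}}
\def\tO{\tilde O}
\def\Draw{\textsc{Draw}}
\def\Delete{\textsc{Delete}}
\def\Serve{\textsc{Serve}}
\DeclareMathOperator*{\opt}{opt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Markov Decision Processes with a Fixed Discount Factor\\ and a Bounded Number of Actions per State\\ Can Be Solved Exactly in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many arithmetic operations are needed to solve exactly a Markov Decision Process (MDP) with $n$ states, $m$ actions in total and discount factor $\gamma$, when the bound may depend neither on the rewards nor on the transition probabilities. For fixed $\gamma$ and $m=O(n)$, the analysis of Policy Iteration by Scherrer (2016) gives $O(n)$ policy evaluations, that is $O(n^{\omega+1})$ operations, where $\omega$ is the exponent of matrix multiplication. To our knowledge, no subcubic bound was known. We give a randomized algorithm that always returns the exact optimal value and all optimal actions, and that performs
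$\tO(H^2m^2n^{\omega-2}+H^5m^2)$
operations in expectation, where $H=\lceil 1/(1-\gamma)\rceil$. For fixed $\gamma$ and a bounded number of actions per state this is $\tO(n^\omega)$: up to logarithmic factors, the best known cost of evaluating a \emph{single} policy. The same bound holds for two-player turn-based stochastic games. If every policy reaches a given state within $\tau$ steps in expectation, it holds with $\tau$ in place of $H$ for all discount factors and for the average reward. The algorithm is not a variant of Policy Iteration. It recognizes non-optimal actions from the rewards of Gaussian random circulations, and it evaluates a policy only at the end. The circulations come from a sampler that produces independent Gaussian vectors in an adaptively shrinking subspace.
\end{abstract}

\section{Introduction}

A {\bf Markov Decision Process (MDP)} has a set $X$ of $n$ {\bf states} and a set $A$ of $m$ {\bf actions}, split into non-empty sets $A_i$, one for each state $i$. An action $a$ is available in a single state $i(a)$. It pays an expected {\bf reward} $r(a)$ and draws the next state from a probability row vector $p_a$. A {\bf policy} $\pi$ selects one action in every state. If $r_\pi$ and $P_\pi$ collect the rewards and transition vectors of these actions, the {\bf value} of $\pi$ for the discount factor $\gamma\in(0,1)$ is
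$$
v_\pi=(I-\gamma P_\pi)^{-1}r_\pi .
$$
The {\bf optimal value} $v_*$ is the only solution of the Bellman equation \citep{puterman}
\begin{equation}
\label{bellman}
\forall i,\qquad v(i)=\opt_{a\in A_i}\ \{r(a)+\gamma p_a v\},
\end{equation}
where $\opt$ stands for $\max$. If some states are handed to an adversary, so that $\opt$ stands for $\min$ in these states, we get a {\bf turn-based stochastic game}, and the solution $v_*$ of Equation~\eqref{bellman} is its value \citep{shapley}. A policy then lists the choices of both players. All our arguments apply to both cases.

The {\bf optimal advantage} of an action $a$ is
$$
g(a)=r(a)+\gamma p_a v_*-v_*(i(a)),
$$
and $a$ is an {\bf optimal action} if $g(a)=0$. Every policy made of optimal actions is optimal and has value $v_*$. To {\bf solve the problem exactly} is to output $v_*$ and the set of optimal actions.

An {\bf operation} is an addition, subtraction, multiplication, division or comparison of two numbers, or the draw of a fair random bit. We write
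$$
H=\left\lceil \frac1{1-\gamma}\right\rceil
$$
for the horizon, and $\tO(\cdot)$ hides factors that are polylogarithmic in $m$ and $H$. We fix an exponent $\omega\in(2,3]$ such that two $N\times N$ matrices can be multiplied with $O(N^\omega)$ operations by a recursive bilinear algorithm; one can take $\omega<2.372$ \citep{alman}. Such a matrix can then be inverted with $O(N^\omega)$ operations too \citep{strassen,bunch}.

An MDP with one action per state is a system of linear equations, for which nothing better than $O(n^\omega)$ is known. Policy Iteration (PI) solves a long sequence of such systems, one for each policy it visits. The question of this paper is whether this repetition is necessary: \emph{is it harder to find an optimal policy than to evaluate one?} We show that, for a fixed discount factor and a bounded number of actions per state, both tasks can be done with $\tO(n^\omega)$ operations.

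Sections~\ref{sec:fixed} and~\ref{sec:indep} review earlier bounds and state ours, and Section~\ref{sec:algo} describes the algorithm. The proofs occupy the remaining sections.

\section{Bounds for a fixed discount factor}
\label{sec:fixed}

Value iteration, and fast linear programming algorithms such as that of \citet{cls}, reach a precision $\epsilon$ at a cost proportional to $\log(1/\epsilon)$. The precision that is needed to identify the optimal actions depends on the numbers in the input, and value iteration is indeed not strongly polynomial \citep{feinberg}. A bound free of this dependence was obtained by \citet{ye05}, whose interior point method takes $O(n^4\log(nH))$ operations when there is a bounded number of actions per state. \citet{ye11} then showed that PI is strongly polynomial for fixed $\gamma$, and \citet{hmz} sharpened the result and extended it to games. Their bounds were improved as follows; see also \citet{akian}.

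\begin{theorem}[\citet{scherrer}]
\label{thm:scherrer}
On an MDP, Howard's PI, which switches all improvable states, stops within $O(mH\log H)$ iterations. Simplex-PI, which switches only a state of maximal advantage, stops within $O(nmH\log H)$ iterations.
\end{theorem}

\citet{scherrer} observes that the two algorithms have similar total costs. An iteration of the first solves a new linear system, while an iteration of the second only needs a rank-one update. For fixed $\gamma$ and $m=O(n)$, Theorem~\ref{thm:scherrer} gives $O(n^{\omega+1})$ and $O(n^4)$ operations respectively. The number of iterations of Howard's PI can really be linear in $m$ \cite[Chapter~6.4]{hansenphd}, and it can be exponential, even on deterministic MDPs, when $\gamma$ is not fixed \citep{zhongye}. Recently, \citet{gst} obtained faster exact algorithms from a reduction that alternates exact policy evaluations with approximate solves, and showed that drawing the policies at random makes this reduction more efficient.

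As far as we know, all earlier bounds of this kind are at least cubic in $n$. The reason is that the non-zero advantages $g(a)$ may be spread over $m-n$ arbitrarily distant orders of magnitude. An approximate computation only reveals the largest ones. To see the next ones, known methods discard the actions found so far and compute a new value vector exactly. Dynamic matrix inversion can lower the cost of this step. However, to maintain a whole value vector when the switched states are not known in advance, the known data structures spend at least $n^{1.5}$ operations per switch however close $\omega$ is to $2$, and this is believed to be necessary \citep{bns}. Our main result avoids these intermediate value vectors altogether.

\begin{theorem}[Proof in Section~\ref{proof:main}]
\label{thm:main}
There is a randomized algorithm that solves exactly any MDP or turn-based stochastic game with $n$ states, $m$ actions and discount factor $\gamma<1$. Its output is always correct, and its expected number of operations is
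$$
\tO\left(H^2m^2n^{\omega-2}+H^5m^2\right).
$$
On a rational input, the bit length of every number it computes is polynomial in $H$ and in the length of the input.
\end{theorem}

\begin{corollary}
For a fixed discount factor, MDPs and turn-based stochastic games with at most $k$ actions per state can be solved exactly by a randomized strongly polynomial algorithm with $\tO(k^2n^\omega)$ expected operations.
\end{corollary}

For fixed $\gamma$ and $k$, this saves a factor $n$, up to logarithms, over the bound for Howard's PI. The exponent of $n$ cannot be lowered further without a faster way to evaluate one policy. For fixed $\gamma$ and any $m$, the saving over the bound $O(m(n^\omega+mn))$ for Howard's PI is at least $n^{3-\omega}$, again up to logarithms.

\begin{remark}
Like the bounds above, Theorem~\ref{thm:main} counts arithmetic operations and not bit operations. Its dependence on $H$ is worse than that of PI. It is also quadratic in $m$, so we do not claim that it is the best available bound when the states have very many actions. We do not know whether $\tO(mn+n^\omega)$ operations suffice for fixed $\gamma$, nor whether randomness can be avoided.
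\end{remark}

\section{Bounds that do not depend on $\gamma$}
\label{sec:indep}

The horizon can sometimes be replaced by a quantity that describes the dynamics. \citet{scherrer} does so with the time spent in transient states and the frequency of recurrent states. We use the following condition, under which \citet{akian} bound the number of iterations of PI by $O(m\tau\log\tau)$.

\begin{assumption}
\label{ass:renewal}
We are given a state $c$ such that, for every policy and every initial state, the first time $t\ge1$ at which the process is in $c$ has expectation at most $\tau$.
\end{assumption}

We now allow $\gamma\in(0,1]$, and look for a number $\rho$ and a vector $h$ such that
\begin{equation}
\label{ergodic}
h(c)=0\qquad\mbox{and}\qquad\forall i,\quad \rho+h(i)=\opt_{a\in A_i}\ \{r(a)+\gamma p_ah\}.
\end{equation}
If $\gamma<1$, then $v_*=h+\rho/(1-\gamma)$. If $\gamma=1$, then $\rho$ is the optimal average reward. In both cases, a policy whose actions attain the optimum in Equation~\eqref{ergodic} is optimal.

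\begin{theorem}[Proof in Section~\ref{proof:renewal}]
\label{thm:renewal}
For an MDP or a turn-based stochastic game that satisfies Assumption~\ref{ass:renewal}, and for any $\gamma\in(0,1]$, a randomized algorithm solves Equation~\eqref{ergodic} exactly with
$\tO(\tau^2m^2n^{\omega-2}+\tau^5m^2)$ expected operations. Here $\tO$ hides factors that are polylogarithmic in $m$ and $\tau$.
\end{theorem}

\section{Eliminating actions without computing values}
\label{sec:algo}

The algorithm keeps a set $B\subseteq A$ of active actions and removes those that it finds to be non-optimal. This outer loop goes back to \citet{macqueen}, and it is the source of strong polynomiality in \citet{tardos}, \citet{ye05} and \citet{gst}. What is new is how non-optimal actions are found.

We say that $B$ is {\bf admissible} if it contains an action of every state. We identify $\Re^B$ with the vectors of $\Re^A$ that vanish outside $B$, write $x_B$ for the restriction of a vector $x$ to $B$, and write $F[B]$ for the rows of a matrix $F$ that are indexed by $B$. Let $M$ be the $m\times n$ matrix defined by
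$$
(Mv)(a)=v(i(a))-\gamma p_av,
$$
so that $g=r-Mv_*$. For an admissible $B$ and $u\in\Re^B$, consider the problem with actions $B$ and rewards $u$. We denote its optimal value by $v_{B,u}$ and its optimal advantages by
$$
G_B(u)=u-M[B]\,v_{B,u}.
$$

\begin{lemma}[Proof in Section~\ref{proof:adv}]
\label{lem:adv}
Let $B$ be admissible, $u,u'\in\Re^B$ and $w\in\Re^X$. Then:
\begin{enumerate}
\item[(i)] $G_B(u+M[B]w)=G_B(u)$;
\item[(ii)] $\|v_{B,u}\|_\infty\le H\|u\|_\infty$ and $\|G_B(u)-G_B(u')\|_\infty\le 2H\|u-u'\|_\infty$;
\item[(iii)] if $B$ contains all optimal actions, then $G_B(r_B)=g_B$.
\end{enumerate}
\end{lemma}

These facts are classical. It matters that (ii) is a max-norm estimate with no factor $n$. Estimates of this form save a logarithm in \citet{scherrer}; here they save a power of $n$.

By (i), the rewards only matter modulo the range of $M[B]$. This leads us to the space of {\bf circulations}
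$$
\C_B=\{f\in\Re^B:\ M^Tf=0\},
$$
which is the orthogonal complement of that range in $\Re^B$. Let $\Pi_B$ be the orthogonal projector from $\Re^A$ onto $\C_B$. A circulation satisfies $r^Tf=g^Tf$. Its reward therefore depends only on the advantages of the actions that are still active, however small these are compared with $r$. We set
$$
z=\Pi_Br,\qquad \sigma=\|z\|_2,\qquad \ell=1+\lceil\log_2m\rceil .
$$

\begin{lemma}[Proof in Section~\ref{proof:adv}]
\label{lem:proj}
Suppose that $B$ contains all optimal actions. Then $G_B(z)=g_B$. If $\sigma=0$, all the actions of $B$ are optimal. If $\sigma>0$, there is a power of two $L\le m$ such that at least $L$ actions of $B$ satisfy
$$
g(a)^2\ge\frac{\sigma^2}{2L\ell}.
$$
\end{lemma}

To find these $L$ actions, it is thus enough to know $z$ with a max-norm error of about $\sigma/(H\sqrt{L\ell})$. As in sketches for large coordinates \citep{ccf}, a few random measurements give this precision. We write $\N(0,\Pi_B)$ for the standard Gaussian law on $\C_B$.

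\begin{lemma}[Proof in Section~\ref{proof:est}]
\label{lem:est}
Let $f_1,\dots,f_K$ be independent with law $\N(0,\Pi_B)$, and define
\begin{equation}
\label{estimators}
y_k=r^Tf_k,\qquad s=\frac1K\sum_{k=1}^Ky_k^2,\qquad u=\frac1K\sum_{k=1}^Ky_kf_k .
\end{equation}
For $\epsilon\in(0,1)$, with probability at least $1-(4m+2)e^{-K\epsilon^2/8}$,
$$
|s-\sigma^2|\le\epsilon\sigma^2\qquad\mbox{and}\qquad\|u-z\|_\infty\le\epsilon\sigma .
$$
\end{lemma}

The vector $u$ is then used as a reward vector. We only need $G_B(u)$ to low precision, and sampling gives it without reading the whole transition matrix again. The next lemma is a simple version of known results on planning with a generative model \citep{kearns,azar}.

\begin{lemma}[Proof in Section~\ref{proof:est}]
\label{lem:vi}
After $O(mn)$ operations of preprocessing, one can compute, for any admissible $B$, any $u\in\Re^B$, $\alpha\in(0,1)$ and $\lambda\ge1$, a random vector $\hat g\in\Re^B$ such that:
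\begin{enumerate}
\item[(i)] $\|\hat g-G_B(u)\|_\infty\le\alpha\|u\|_\infty$ with probability at least $1-2me^{-\lambda}$;
\item[(ii)] in every state, $\hat g$ vanishes on at least one action of $B$;
\item[(iii)] for fixed random choices, the map $u\mapsto\hat g$ sends $0$ to $0$ and is $2H$-Lipschitz for the max-norm.
\end{enumerate}
The cost is $O\big(mH^4\alpha^{-2}\lambda\,(\log n+H\log(H/\alpha))\big)$.
\end{lemma}

For now we work in an {\bf ideal model}, where we can draw exact Gaussian and uniform real numbers at unit cost, and compute the inverse square root of an $N\times N$ positive definite matrix at cost $N^\omega$. Lemmas~\ref{lem:vi}, \ref{lem:sampler} and~\ref{lem:ideal} are stated in this model. Section~\ref{proof:main} removes these primitives.

Lemmas~\ref{lem:proj}--\ref{lem:vi} show that each elimination requires $\tO(H^2)$ circulations on average. The difficulty is to produce them. Projecting a single Gaussian vector takes $\Omega(n^2)$ operations. Projecting many at once is cheaper per vector, but the next elimination changes the space $\C_B$, and we cannot predict which action it will remove. The following lemma shows that old samples can be turned into perfect samples of the new space, at the price of one sample per removed action, and without knowing the new projector.

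\begin{lemma}[Proof in Section~\ref{proof:sampler}]
\label{lem:recycle}
Let $W\subseteq B$ be a set of $k$ actions such that $B\setminus W$ is admissible. Let $F_1$ and $F_2$ have $k$ and $N$ columns respectively, all independent with law $\N(0,\Pi_B)$. Then $F_1[W]$ is almost surely invertible. With
\begin{equation}
\label{recycle}
Y=F_1[W]^{-1}F_2[W],\qquad R=(I+Y^TY)^{-1/2},\qquad F^+=(F_2-F_1Y)R,
\end{equation}
the $N$ columns of $F^+$ are independent with law $\N(0,\Pi_{B\setminus W})$.
\end{lemma}

We call this step {\bf recycling}; if $W$ is empty, $F^+=F_2$. Applying it along a binary tree gives a data structure that holds an admissible set $B$, initially $A$, and answers two kinds of requests. The request $\Delete(a)$ removes $a$ from $B$, and is allowed if $B$ stays admissible. The request $\Draw$ returns a vector of $\C_B$.

\begin{lemma}[Proof in Section~\ref{proof:sampler}]
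\label{lem:sampler}
Any $S$ requests can be served at cost $\tO((S+n)\,mn^{\omega-2})$. Even if each request depends on the earlier answers, the answer to each $\Draw$ has law $\N(0,\Pi_B)$ conditionally on all earlier requests and answers.
\end{lemma}

The binary schedule is borrowed from algorithms that update an inverse when the positions of the updates are known in advance \citep{sankowski,storjohann,bns}. Here they are not known in advance, and the rotation invariance of the Gaussian law makes up for it. Gaussian vectors in a shrinking subspace also drive the random walk of \citet{lovett}, in a different context.

We can now describe one {\bf attempt} of the algorithm. Let $\lambda=\lceil\log_2(80m^2\ell)\rceil$. To each level $L\in\{1,2,4,\dots\}$ we associate\footnote{The algorithm only uses $K$ and the squares of $\eta$ and $\alpha$, which are rational.}
$$
\eta=\frac1{\sqrt{32L\ell}},\qquad \epsilon=\frac{\eta}{4H},\qquad \alpha=\frac\eta4,\qquad K=\frac{8\lambda}{\epsilon^2}.
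$$
Start with $B=A$ and $L=1$, and repeat the following {\bf test}.
\begin{enumerate}
\item Call $\Draw$ $K$ times, and compute $s$ and $u$ by Equation~\eqref{estimators}.
\item If $s=0$, take any policy $\pi$ with actions in $B$ and compute $v_\pi$. If $v_\pi$ satisfies Equation~\eqref{bellman}, output $v_\pi$ and the actions on which $r-Mv_\pi$ vanishes. Otherwise give up. In both cases the attempt ends.
\item Compute $\hat g$ from $u$ by Lemma~\ref{lem:vi}. Draw $\theta$ uniformly in $[2,4]$, and let
$$
W=\{a\in B:\ \hat g(a)^2>\theta\eta^2s\}.
$$
\item If $|W|\ge L$, call $\Delete$ on the actions of $W$ and set $L\leftarrow1$. Otherwise set $L\leftarrow2L$, and give up if $L>m$.
\end{enumerate}
By Lemma~\ref{lem:vi}(ii), the set $B$ stays admissible. The check in Step~2 makes every output correct. The threshold $\theta$ is random only for the needs of Section~\ref{proof:main}.

\begin{lemma}[Proof in Section~\ref{proof:ideal}]
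\label{lem:ideal}
In the ideal model, an attempt costs at most $\tO(H^2m^2n^{\omega-2}+H^5m^2)$, and it produces an output with probability at least $9/10$.
\end{lemma}

\section{Advantages and circulations (Proofs of Lemmas~\ref{lem:adv} and~\ref{lem:proj})}
\label{proof:adv}

Let $T_u$ be the Bellman operator with actions $B$ and rewards $u$, that is $(T_uv)(i)=\opt_{a\in A_i\cap B}\{u(a)+\gamma p_av\}$.

\begin{proof}[Proof of Lemma~\ref{lem:adv}]
We have $T_{u+M[B]w}(v+w)=T_uv+w$. Hence $v_{B,u+M[B]w}=v_{B,u}+w$, which gives (i). Both $\max$ and $\min$ are $1$-Lipschitz for the max-norm, so
\begin{equation}
\label{contraction}
\|T_uv-T_{u'}v'\|_\infty\le\|u-u'\|_\infty+\gamma\|v-v'\|_\infty .
\end{equation}
At the fixed points, this yields $\|v_{B,u}-v_{B,u'}\|_\infty\le\|u-u'\|_\infty/(1-\gamma)$, and $u'=0$ gives the first part of (ii). The rows of $M$ have $1$-norm at most $1+\gamma$, and therefore
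$$
\|G_B(u)-G_B(u')\|_\infty\le\left(1+\frac{1+\gamma}{1-\gamma}\right)\|u-u'\|_\infty\le2H\|u-u'\|_\infty .
$$
Finally, if $B$ contains all optimal actions, $v_*$ is a fixed point of $T_{r_B}$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
The vector $r_B-z$ lies in the range of $M[B]$. By Lemma~\ref{lem:adv}(i) and (iii), $G_B(z)=G_B(r_B)=g_B$. If $\sigma=0$, this gives $g_B=G_B(0)=0$.

Since $\Pi_BM=0$, we have $z=\Pi_Bg=\Pi_Bg_B$, and so $\sigma\le\|g_B\|_2$. Suppose that $\sigma>0$, and let $x_1\ge x_2\ge\cdots$ be the numbers $g(a)^2$ for $a\in B$. Some index $j$ satisfies $x_j\ge\sigma^2/(j\ell)$, for otherwise
$$
\|g_B\|_2^2<\frac{\sigma^2}{\ell}\sum_{j=1}^m\frac1j\le\sigma^2 .
$$
Take for $L$ the power of two with $L\le j<2L$.
\end{proof}

\section{Estimating the advantages (Proofs of Lemmas~\ref{lem:est} and~\ref{lem:vi})}
\label{proof:est}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
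We use the usual chi-square bound \cite[Chapter~2]{wainwright}: the mean of the squares of $K$ independent centered Gaussian variables of variance $V$ is within $\epsilon V$ of $V$, except with probability at most $2e^{-K\epsilon^2/8}$.

Each $y_k=z^Tf_k$ has variance $\sigma^2$, which gives the claim on $s$. If $\sigma=0$, then $u=z=0$. Otherwise fix an action $a$, and write
$$
\frac{y_k}{\sigma}f_k(a)=\frac14\left(\frac{y_k}\sigma+f_k(a)\right)^2-\frac14\left(\frac{y_k}\sigma-f_k(a)\right)^2 .
$$
The two Gaussian variables on the right have variances $V_\pm=1+\Pi_B(a,a)\pm2z(a)/\sigma$. Thus $(V_+-V_-)/4=z(a)/\sigma$ and $V_++V_-\le4$. Two applications of the chi-square bound give $|u(a)-z(a)|\le\epsilon\sigma$, except with probability at most $4e^{-K\epsilon^2/8}$. A union bound over the actions concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vi}]
The preprocessing stores the cumulative sums of each $p_a$, so that a successor can be drawn from one uniform number by binary search. For each $a\in B$, draw $\lceil32H^4\alpha^{-2}\lambda\rceil$ successors, and let $\hat p_a$ be their empirical law. Let $\hat T_u$ and $\hat G_B$ be the Bellman operator and the advantage map for the transitions $\hat p_a$. Compute $w_0=0$ and $w_{t+1}=\hat T_uw_t$ for $t\le t_0$, where $t_0\ge H\log(4H/\alpha)$ is an integer of that order, and return
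$$
\hat g(a)=u(a)+\gamma\hat p_aw_{t_0}-w_{t_0+1}(i(a)).
$$
The cost is as stated, since each $\hat p_a$ is stored as a list of samples. Property (ii) holds by the definition of $w_{t_0+1}$. Property (iii) follows from Equation~\eqref{contraction} by induction on $t$, as in the proof of Lemma~\ref{lem:adv}(ii).

Let $v=v_{B,u}$, which does not depend on the samples, and let $u'(a)=u(a)+\gamma(p_a-\hat p_a)v$. By Hoeffding's inequality, with probability at least $1-2me^{-\lambda}$,
$$
\|u'-u\|_\infty\le\frac{\alpha}{4H^2}\|v\|_\infty\le\frac\alpha{4H}\|u\|_\infty .
$$
By construction $\hat T_{u'}v=T_uv=v$, and $\hat G_B(u')=G_B(u)$. On this event,
\begin{align*}
\|\hat g-G_B(u)\|_\infty&\le\|\hat g-\hat G_B(u)\|_\infty+\|\hat G_B(u)-\hat G_B(u')\|_\infty\\
&\le2\gamma^{t_0}H\|u\|_\infty+2H\|u-u'\|_\infty&&\{\mbox{contraction and Lemma~\ref{lem:adv}(ii)}\}\\
&\le\alpha\|u\|_\infty .&&\{\gamma^{t_0}\le e^{-t_0/H}\}
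\end{align*}
This is (i).
\end{proof}

\section{Sampling circulations under deletions (Proofs of Lemmas~\ref{lem:recycle} and~\ref{lem:sampler})}
\label{proof:sampler}

We first check that the coordinates of a random circulation on the removed actions are not degenerate.

\begin{lemma}
\label{lem:cov}
If $W\subseteq B$ and $B\setminus W$ is admissible, all eigenvalues of the $W\times W$ block $\Sigma$ of $\Pi_B$ are at least $1/(9H^2m)$.
\end{lemma}
\begin{proof}
Take $y\in\Re^W$ and a policy $\pi$ with actions in $B\setminus W$. Let $f$ be equal to $y$ on $W$, to $-(I-\gamma P_\pi^T)^{-1}M[W]^Ty$ on the actions of $\pi$, and to $0$ elsewhere. Then $f\in\C_B$ and
$$
\|f\|_2\le\|f\|_1\le(1+2H)\|y\|_1\le3H\sqrt m\,\|y\|_2 .
$$
Hence $\|y\|_2^2=y^Tf=(\Pi_By)^Tf\le3H\sqrt m\,\|\Pi_By\|_2\|y\|_2$. The claim follows since $y^T\Sigma y=\|\Pi_By\|_2^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recycle}]
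The columns of $F_1[W]$ are independent with law $\N(0,\Sigma)$, so this matrix is almost surely invertible by Lemma~\ref{lem:cov}. Let $B'=B\setminus W$ and $F=(F_1,F_2)$. As $\C_{B'}\subseteq\C_B$, we can split
$$
F=U+V,\qquad U=\Pi_{B'}F,\qquad V=(\Pi_B-\Pi_{B'})F .
$$
The matrices $U$ and $V$ are projections of a Gaussian matrix onto orthogonal subspaces, and are thus independent. The columns of $U$ are independent with law $\N(0,\Pi_{B'})$. Define
$$
Z=\begin{pmatrix}-Y\\ I\end{pmatrix}R,\qquad\mbox{so that}\qquad F^+=FZ,\qquad Z^TZ=I,\qquad F[W]Z=0 .
$$
Since $U[W]=0$, we have $F[W]=V[W]$, so $Z$ is a function of $V$ alone. The columns of $FZ$ lie in $\C_B$ and vanish on $W$, so they lie in $\C_{B'}$. Therefore
$$
F^+=\Pi_{B'}FZ=UZ .
$$
Conditionally on $V$, the matrix $Z$ is fixed and has orthonormal columns. By rotation invariance, the columns of $UZ$ are then independent with law $\N(0,\Pi_{B'})$.
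\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Let $N_j=(j+2)2^{j-1}$, so that $N_0=1$ and $N_j=2N_{j-1}+2^{j-1}$. The procedure $\Serve(j,F)$ receives a matrix $F$ with $N_j$ columns, which we call a {\bf stock}, and serves the next $2^j$ requests.
\begin{itemize}
\item If $j=0$, it reads one request. It answers $\Draw$ with the only column of $F$, and $\Delete(a)$ by removing $a$ from $B$.
\item If $j\ge1$, it splits $F$ into its first $N_{j-1}$ columns $F'$ and the remaining columns $F''$, and calls $\Serve(j-1,F')$. Let $W$ be the set of actions deleted during that call; we have $|W|\le2^{j-1}$. It applies Equation~\eqref{recycle} to the first $|W|+N_{j-1}$ columns of $F''$, and calls $\Serve(j-1,F^+)$.
\end{itemize}
Let $J=\lceil\log_2n\rceil$. The requests are handled in blocks of $2^J$. At the start of a block, we draw a new $m\times N_J$ matrix $\Xi$ of independent standard Gaussian numbers, and call $\Serve(J,\Pi_B\Xi)$.

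\paragraph{Law of the answers.}
The random choices of the program that issues the requests are independent of the matrices $\Xi$. We fix them, so that each request is a function of the earlier answers. We call the list of past requests and answers the history. We prove by induction on $j$ the following claim: if, given the history at the start of the call, the columns of $F$ are independent with law $\N(0,\Pi_B)$, then all the answers of $\Serve(j,F)$ have the required conditional law.

This is clear for $j=0$. For $j\ge1$, the induction hypothesis applies to the first call. That call only reads $F'$, which is conditionally independent of $F''$. So, given the history at its end, the columns of $F''$ are still independent with the same law as before, and $W$ is fixed. By Lemma~\ref{lem:recycle}, given this history, the columns of $F^+$ are independent with law $\N(0,\Pi_{B\setminus W})$. The induction hypothesis thus applies to the second call. The condition of the claim holds at the start of each block, since $\Xi$ is new.

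\paragraph{Cost.}
The rows of $\Pi_B\Xi$ outside $B$ are zero, and the others form the matrix
$$
\Xi[B]-M[B]\left(M[B]^TM[B]\right)^{-1}M[B]^T\,\Xi[B].
$$
The inverse exists because $M[B]$ contains the invertible matrix $I-\gamma P_\pi$ for some policy $\pi$. Cutting the matrices into $n\times n$ blocks, we compute $\Pi_B\Xi$ at cost $\tO(mn^{\omega-1})$. A recycling at level $j$ handles square matrices of size $\tO(2^j)$, and multiplies them by matrices with $m$ rows. As $2^j\le2m$, it costs $\tO(m2^{j(\omega-1)})$. A block contains $2^{J-j}$ calls of level $j$, so its total cost is
$$
\tO\left(mn^{\omega-1}+\sum_{j=0}^J2^{J-j}\,m\,2^{j(\omega-1)}\right)=\tO(mn^{\omega-1}).
$$
There are at most $1+S/n$ blocks.
\end{proof}

\section{One attempt in the ideal model (Proof of Lemma~\ref{lem:ideal})}
\label{proof:ideal}

\paragraph{Cost.}
Group the tests into rounds, with a new round whenever $L$ is set to $1$. A round contains at most $\ell$ tests, and the sum of their levels is less than twice the last one. Every round but the last deletes at least as many actions as its last level. So there are at most $m$ rounds and at most $m\ell$ tests, and the levels of all the tests sum to at most $4m$.

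A test of level $L$ makes $K=\tO(H^2L)$ draws. It spends $O(mK)$ on Equation~\eqref{estimators} and $\tO(H^5mL)$ on Lemma~\ref{lem:vi}. The attempt thus makes $\tO(H^2m)$ requests, which cost $\tO(H^2m^2n^{\omega-2})$ by Lemma~\ref{lem:sampler}. The rest of the tests costs $\tO(H^5m^2)$. The preprocessing and Step~2 cost $O(mn+n^\omega)$.

\paragraph{Probability of success.}
Call a test {\bf accurate} if $\sigma=0$, or if the conclusions of Lemmas~\ref{lem:est} and~\ref{lem:vi}(i) hold for it. By Lemma~\ref{lem:sampler}, given the past, the $K$ draws of a test are independent with law $\N(0,\Pi_B)$. A test is therefore inaccurate with conditional probability at most $8me^{-\lambda}\le1/(10m\ell)$. With probability at least $9/10$, all tests are accurate. We show that the attempt then succeeds.

Consider an accurate test at which $B$ contains all optimal actions. If $\sigma=0$, then $s=0$, all the actions of $B$ are optimal by Lemma~\ref{lem:proj}, and Step~2 produces an output. If $\sigma>0$, then
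\begin{equation}
\label{accurate}
\tfrac12\sigma^2\le s\le\tfrac32\sigma^2\qquad\mbox{and}\qquad\|u\|_\infty\le2\sigma ,
\end{equation}
so the attempt goes on to Step~3, where
\begin{align*}
\|\hat g-g_B\|_\infty&\le\|\hat g-G_B(u)\|_\infty+\|G_B(u)-G_B(z)\|_\infty&&\{\mbox{Lemma~\ref{lem:proj}}\}\\
&\le2\alpha\sigma+2H\epsilon\sigma&&\{\mbox{Lemmas~\ref{lem:adv}(ii), \ref{lem:est} and~\ref{lem:vi}(i)}\}\\
&=\eta\sigma .
\end{align*}
This has two consequences.
\begin{itemize}
\item If $a$ is optimal, then $\hat g(a)^2\le\eta^2\sigma^2\le2\eta^2s$, so $a\notin W$. By induction, $B$ always contains all optimal actions.
\item If $a\in B$ and $g(a)^2\ge\sigma^2/(2L\ell)=16\eta^2\sigma^2$, then $\hat g(a)^2\ge9\eta^2\sigma^2\ge6\eta^2s$, so $a\in W$. By Lemma~\ref{lem:proj}, the round reaches a level $L\le m$ at which $|W|\ge L$.
\end{itemize}
The attempt thus never gives up. As each round with $\sigma>0$ deletes an action, it ends with $\sigma=0$ and an output.

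\section{Removing the ideal primitives (Proof of Theorem~\ref{thm:main})}
\label{proof:main}

We now implement an attempt with ordinary operations. The rewards may be arbitrarily larger than $\sigma$, so a vector that is only approximately a circulation would be useless. We therefore never round a stock. We only round the coefficients with which circulations are combined. All errors then stay inside $\C_B$, where their effect on the reward is proportional to $\sigma$.

In this section, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. Let $Q_0\ge mH$ be polynomial in $mH$ and bound $\eta^{-2}$, the cost of an ideal attempt, and the number of entries of any of its matrices. Let $Q$ be the first power of two above $100Q_0^3$, and define $b$ by
$$
2^b=Q^{9J+11}.
$$
Note that $b=O(\log^2(mH))$.

\subsection{The implementation}

The {\bf real attempt}, whose quantities carry a tilde, differs from the ideal one in three ways.
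\begin{enumerate}
\item Each uniform number in $[0,1)$, used to draw a successor or a threshold $\theta$, is truncated to its first $b$ bits.
\item Each Gaussian number is replaced by a dyadic number of $O(b)$ bits, coupled with it so that the two differ by at most $2^{-b}$ except with probability $2^{-b}$. This takes $b^{O(1)}$ operations: draw $O(b)$ bits of a uniform number and invert the Gaussian distribution function by bisection, using its Taylor series.
\item In a recycling, the attempt gives up if $\tilde F_1[W]$ is singular.\footnote{We invert a matrix $E$ as $(E^TE)^{-1}E^T$, by block elimination on $E^TE$. This needs no pivoting, and it meets a zero pivot exactly when $E$ is singular.} Otherwise it computes $\tilde Y$ and $\tilde S=I+\tilde Y^T\tilde Y$ exactly, and gives up if the trace of $\tilde S$ exceeds $Q^6$. It then replaces $\tilde S^{-1/2}$ by a matrix $\tilde R$ whose entries are multiples of $2^{-b}$, with $\|\tilde R-\tilde S^{-1/2}\|\le Q2^{-b}$.
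\end{enumerate}
The matrix $\tilde R$ comes from the Newton--Schulz iteration \citep{higham}:
$$
R_0=Q^{-3}I,\qquad R_{t+1}=\tfrac12R_t\,(3I-\tilde SR_t^2).
$$
Each eigenvalue of $\tilde S^{1/2}R_t$ starts in $[Q^{-3},1]$ and follows the map $x\mapsto x^+=x(3-x^2)/2$. This map satisfies $x^+\ge\frac{11}8x$ for $x\le\frac12$, and $0\le1-x^+\le\frac32(1-x)^2$ on $[0,1]$. After $t=O(\log Q+\log b)$ steps we thus have $\|R_t-\tilde S^{-1/2}\|\le2^{-b}$. We then round each entry of $R_t$, which lies in $[-1,1]$, by $O(b)$ steps of bisection.

These changes multiply the cost of an attempt by a polylogarithmic factor. The columns of $(\tilde F_2-\tilde F_1\tilde Y)\tilde R$ vanish on $W$ whatever $\tilde R$ is, so every real draw lies \emph{exactly} in $\C_B$.

\subsection{The real attempt follows the ideal one}

Run the two attempts together, with their random numbers coupled as above. Let $\mathcal E$ be the event that, in the ideal attempt, all tests are accurate, every stock has norm at most $Q$, and every recycling satisfies $\|F_1[W]^{-1}\|\le Q$.

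The expected squared Frobenius norm of a stock is at most $Q_0$, so its norm exceeds $Q$ with probability at most $Q_0/Q^2$. Given the history, $F_1[W]$ has the law of $\Sigma^{1/2}\Gamma$, where $\Gamma$ is a $k\times k$ standard Gaussian matrix. The norm of a row of $\Gamma^{-1}$ is the inverse of the distance from a column of $\Gamma$ to the span of the others, and this distance is the absolute value of a standard Gaussian number. Hence $\P(\|\Gamma^{-1}\|>x)\le k^{3/2}/x$. By Lemma~\ref{lem:cov},
$$
\P\left(\|F_1[W]^{-1}\|>Q\right)\le\frac{3Hm^2}{Q}\le\frac{3Q_0^2}{Q}.
$$
With Section~\ref{proof:ideal} and a union bound, $\P(\mathcal E)\ge9/10-4Q_0^3/Q\ge4/5$.

We also exclude the three following events. The first is that some Gaussian number differs from its approximation by more than $2^{-b}$. The second is that truncation changes some successor. The third is that, in some ideal test with $s>0$, the threshold $\theta$ is within $2Q^{-5}$ of one of the ratios
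$$
\kappa_a=\frac{\hat g(a)^2}{\eta^2s}.
$$
Since $\theta$ is drawn independently of these ratios, the three events have total probability at most $Q_0(2^{-b}+n2^{-b}+2Q^{-5})\le1/10$. We show by induction that, on what remains of $\mathcal E$, the two attempts make the same requests and decisions. Suppose that they have done so up to now.

\paragraph{The stocks are close.}
Consider a recycling whose real and ideal inputs differ by at most $e$ in norm, where $2^{-b}\le e\le1/(2Q)$. Then $\tilde F_1[W]$ is invertible. Its inverse has norm at most $2Q$ and is within $2Q^2e$ of $F_1[W]^{-1}$. With $S=I+Y^TY$, we deduce that
$$
\|Y\|\le Q^2,\qquad\|\tilde Y\|\le4Q^2,\qquad\|\tilde Y-Y\|\le4Q^3e,\qquad\|\tilde S-S\|\le20Q^5e .
$$
In particular the trace of $\tilde S$ is at most $Q^6$, and the real attempt does not give up. Both $S$ and $\tilde S$ have all their eigenvalues at least $1$, so the formula $S^{-1/2}=\frac2\pi\int_0^\infty(S+t^2I)^{-1}dt$ gives $\|\tilde S^{-1/2}-S^{-1/2}\|\le\frac12\|\tilde S-S\|$. Therefore $\|\tilde R-R\|\le10Q^5e+Qe$, and
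\begin{align*}
\|\tilde F^+-F^+\|&\le\|(\tilde F_2-\tilde F_1\tilde Y)-(F_2-F_1Y)\|\,\|\tilde R\|+\|F_2-F_1Y\|\,\|\tilde R-R\|\\
&\le9Q^4e\cdot2+2Q^3(10Q^5e+Qe)\ \le\ Q^9e .
\end{align*}
At the start of a block, the stocks differ by at most $Q2^{-b}$. Every later stock of the block derives from that one through at most $J$ recyclings. So all stocks, and all draws, differ by at most
$$
\Delta=Q^{9J+1}2^{-b}=Q^{-10}.
$$

\paragraph{The decisions are the same.}
Consider a test. The vectors $\tilde f_k$ and $f_k$ both lie in $\C_B$, so
$$
|\tilde y_k-y_k|=|z^T(\tilde f_k-f_k)|\le\Delta\sigma\qquad\mbox{and}\qquad|y_k|=|z^Tf_k|\le Q\sigma .
$$
If $\sigma=0$, then $\tilde s=s=0$ and the two attempts end in the same way. Otherwise, we obtain
$$
|\tilde s-s|\le3Q\Delta\sigma^2\qquad\mbox{and}\qquad\|\tilde u-u\|_\infty\le3Q\Delta\sigma .
$$
By Equation~\eqref{accurate}, $s\ge\sigma^2/2$ and $\tilde s\ge\sigma^2/4$. The two attempts use the same successors. By Lemma~\ref{lem:vi}(iii), we thus have $\|\hat g\|_\infty\le4H\sigma\le Q\sigma$, and the real version of $\hat g$ is within $6HQ\Delta\sigma\le Q^2\Delta\sigma$ of the ideal one. As $\eta^{-2}\le Q$, it follows that
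$$
|\tilde\kappa_a-\kappa_a|\le Q\,(12Q^3\Delta+24Q^3\Delta)\le Q^{-5}
$$
for all $a\in B$. We also have $|\tilde\theta-\theta|\le2^{1-b}\le Q^{-5}$ and $|\theta-\kappa_a|>2Q^{-5}$. So the two attempts select the same set $W$, which completes the induction.

\medskip

A real attempt therefore produces an output with probability at least $7/10$, and its cost is always $\tO(H^2m^2n^{\omega-2}+H^5m^2)$. The algorithm repeats independent attempts until one of them produces an output. This proves the bound on the expected number of operations.

\subsection{The numbers have polynomial length}

Suppose that the input is rational, and let ``short'' mean of bit length polynomial in $H$ and in the length of the input. The only delicate point concerns the stocks, since they go through up to $J$ nested inversions.

The initial stock $E=\Pi_B\tilde\Xi$ of a block is short by Cramer's rule. We claim that every stock of the block can be written as
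\begin{equation}
\label{schur}
ET_2-ET_1\,\big(E[D]\,T_1\big)^{-1}E[D]\,T_2 ,
\end{equation}
where $D$ is the union of the sets $W$ of the recyclings that produced it, and $E[D]\,T_1$ is invertible. Moreover, each column of $T_1$ and $T_2$ is a column of a product of at most $J$ matrices $\tilde R$ and of matrices that select columns.

The claim holds for $E$, with $D$ empty. Selecting columns, or multiplying on the right by $\tilde R$, only changes $T_2$. Going from $(\tilde F_1,\tilde F_2)$ to $\tilde F_2-\tilde F_1\tilde Y$ is one more step of block Gaussian elimination on the columns. By the quotient formula for Schur complements, the result has the form~\eqref{schur}, with $D\cup W$ in place of $D$, and with the columns of $T_2$ that produce $\tilde F_1$ moved to $T_1$. This proves the claim.

The matrices $T_1$ and $T_2$ are short, because the entries of each $\tilde R$ have $O(b)$ bits. By Equation~\eqref{schur} and Cramer's rule, every stock is short. Each matrix $R_t$ is a polynomial in $\tilde S$ of degree at most $3^t=(Qb)^{O(1)}$, with short dyadic coefficients, so it is short too. Inside a matrix product, the numbers are linear or bilinear forms of the entries with short coefficients. Inside a block elimination, they come from products of Schur complements and their inverses. Finally, a test applies $\tO(H)$ steps of value iteration to a short vector, and each step adds polynomially many bits to a common denominator. This completes the proof of Theorem~\ref{thm:main}.

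\section{A bound under Assumption~\ref{ass:renewal} (Proof of Theorem~\ref{thm:renewal})}
\label{proof:renewal}

We use the change of variables of \citet{akian}. It relies on the maximal return times to $c$, which are themselves the value of an MDP. We check that a cheap upper approximation of these times is enough.

Let $q_a$ be the vector $p_a$ with its entry $c$ set to zero. Define $\varphi_0=0$ and $\varphi_{k+1}(i)=1+\max_{a\in A_i}q_a\varphi_k$. If $t_c$ denotes the first positive time at which the process is in $c$, then $\varphi_k(i)$ is the largest expectation of $\min(t_c,k)$ from $i$, over all history-dependent ways of choosing the actions. The largest expectation of $t_c$ is attained by a stationary policy \cite[Chapter~2]{ndp}, and is thus at most $\tau$. By Markov's inequality,
$$
\varphi_k\le\tau\qquad\mbox{and}\qquad0\le\varphi_{k+1}-\varphi_k\le\frac{\tau}{k+1}.
$$
With $O(\tau mn)$ operations, we therefore find $k\ge1$ such that $\varphi_{k+1}-\varphi_k\le1/2$. The vector $\varphi=2\varphi_k$ satisfies $2\le\varphi\le2\tau$ and, for all $a\in A_i$,
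$$
1+q_a\varphi\le2\varphi_{k+1}(i)-1\le\varphi(i).
$$
For $a\in A_i$, define the reward $r'(a)=r(a)/\varphi(i)$ and the non-negative weights
$$
\mu_a(j)=\frac{\gamma\,q_a(j)\varphi(j)}{\varphi(i)}\quad\mbox{for }j\ne c,\qquad\mu_a(c)=\frac{\varphi(i)-1-\gamma\,q_a\varphi}{\varphi(i)} .
$$
These weights sum to $1-1/\varphi(i)\le\gamma'$, where $\gamma'=1-1/\|\varphi\|_\infty$. Consider the problem with discount factor $\gamma'$, rewards $r'$ and transitions $\mu_a/\gamma'$, in which the missing probability goes to a new absorbing state of reward zero. Its horizon is at most $\lceil2\tau\rceil$, so Theorem~\ref{thm:main} computes its optimal value $w$ within the announced bound. Multiplying its Bellman equation at state $i$ by $\varphi(i)$, we get
$$
\varphi(i)w(i)=\opt_{a\in A_i}\Big\{r(a)+\gamma\sum_{j\ne c}p_a(j)\varphi(j)\big(w(j)-w(c)\big)\Big\}+(\varphi(i)-1)\,w(c).
$$
This is Equation~\eqref{ergodic} with $\rho=w(c)$ and $h(i)=\varphi(i)(w(i)-w(c))$.

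\end{document}
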